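# A limited memory algorithm for bound constrained convex quadratic programs with a nearly optimal number of Hessian products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all but $r$ eigenvalues of a positive definite matrix of order $n$ lie within a factor $\beta$ of the smallest one. The conjugate gradient method then minimizes the associated quadratic with about $r+\sqrt\beta$ matrix–vector products and a few vectors of storage. We show that the same count, up to logarithmic factors, can be reached under bound constraints by a randomized algorithm that keeps a fixed number of $n$-vectors and $\tilde O((r+\sqrt\beta)^2)$ further numbers. The count depends neither on strict complementarity nor on the number of changes of the active set. The analysis is in exact arithmetic and assumes that Gaussian matrices can be regenerated instead of stored. Without the latter assumption, the additional storage is $\tilde O((r+\sqrt\beta)^4)$.

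*Keywords:* Bound constrained problem; Limited memory method; Gradient projection method; Conjugate gradient method; Matrix–vector complexity

## 1. Introduction

We consider the problem

$$\min\ f(x)=\tfrac12x^TQx+g(x)\quad\text{s.t. } l\le x\le u, \tag{1.1}$$

where $Q\in R^{n\times n}$ is symmetric positive definite and is available only through products $Qv$, and $g:R^n\to R$ is convex with an available gradient. The main case is that of a linear $g$. The dimension is so large that only a few $n$-vectors can be kept.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$, and put $\lambda_j=0$ for $j>n$. We are given numbers $\mu>0$, $\beta\ge1$, $\kappa\ge3$ and an integer $r\ge1$ such that

$$\lambda_n\ge\mu,\qquad \lambda_{r+1}\le\beta\mu,\qquad \nabla g\text{ is }\beta\mu\text{-Lipschitz},\qquad \nabla f\text{ is }\kappa\mu\text{-Lipschitz}. \tag{1.2}$$

If $g$ is linear and there are no bounds, the conjugate gradient method reaches relative accuracy $\varepsilon$ in the energy norm after $r+O(\sqrt\beta\log(1/\varepsilon))$ products, however large $\kappa$ is (see [3]). Limited memory BFGS with exact line searches generates the same iterates [25]. Thus, without bounds, the effect of $r$ large eigenvalues can be removed without storing $r$ vectors.

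Many methods try to retain this behavior under bounds by combining gradient projection with conjugate gradient or quasi-Newton steps in the free variables (see [5,9,21,24,28]). Xiao and Wei [28] describe the difficulty that arises when the free set changes. Updating a full-space matrix and then reducing it is expensive, while keeping only reduced information may discard too much. Their method avoids bound constrained quadratic subproblems, but its convergence theorem assumes uniformly bounded matrices and gives no rate. This leaves the question of whether changes of the active set must destroy the conjugate gradient bound when memory is limited.

The known global estimates do not answer it. Those for active set conjugate gradient methods depend on $\kappa$ [12], or contain the number of active set iterations as a factor [27]. Accelerated gradient projection has the bound $O(\sqrt\kappa\log(1/\varepsilon))$ [23].

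The large eigenvalues can instead be captured by a low rank approximation of $Q$, which is then used as a metric or a preconditioner (see [4,13,17,30]). An accelerated method in such a metric needs $\tilde O(r+\sqrt\beta)$ products, but it stores about $nr$ numbers and solves a constrained quadratic subproblem at every iteration. If the low rank factor is not stored, one can nest a cutting plane method in $r$ dual variables with a first-order method, as in [14,29]. The two costs then multiply, giving $\tilde O(r\sqrt\beta)$. For nonsmooth convex minimization, a polynomial loss caused by limited memory is known to be unavoidable [20].

In this paper we prove that no such loss is necessary for (1.1). Under (1.2) and in exact arithmetic, our algorithm reaches relative accuracy $\varepsilon$ with probability at least $0.99$, using

$$\tilde O(r+\sqrt\beta)\ \text{ products},\qquad O(n)+\tilde O\big((r+\sqrt\beta)^2\big)\ \text{ stored numbers}.$$

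Here Gaussian matrices are regenerated when needed, which corresponds to the free read-only randomness allowed in [20]. Section 4 removes this convention, with the exponent 4 in place of 2.

The number of products is optimal up to logarithmic factors when $n$ is large and $\kappa$ is at least of order $r^2+\beta$, even among methods with unlimited storage (see [8] and Section 4). All iterates are feasible. The constraints enter only through Euclidean projections, so the result also holds for any closed convex set. To our knowledge, it is the first additive bound for constrained problems that uses a fixed number of $n$-vectors.

Several ingredients are known: the Nyström approximation with power iteration [13,15], applied implicitly as in [11]; an accelerated step of the form in [2]; log-concave localization and exponential weights [6,22]; and comparison with a Gaussian distribution [16]. The new point is the information carried from one face to the next. Lemma 2.2 shows that a step $d$ decreases a merit function by an extra amount proportional to $|\nabla f(x^*)^Td|$, where $x^*$ is the solution. This information concerns the solution and not the current face, so it never has to be discarded when the active set changes. A short sketch of $d$ is enough to record it.

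The algorithm and the basic property of its search direction are given in Section 2. Section 3 contains the complexity analysis. Implementation, consequences and limitations are discussed in Section 4.

**Notation.** The feasible set is $K$, and $[\cdot]^+$ is the projection onto it. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_H^2=v^THv$. The symbol $\tilde O$ hides powers of $\log(n\kappa/\varepsilon)$. We write $\mathcal N(v,\Sigma)$ for a normal distribution and $\mathrm{KL}$ for relative entropy. Dividing $f$ by $\mu$, we assume from now on that $\mu=1$.

## 2. Algorithm

We first separate the large eigenvalues from the others. Let $A=Q-I$, so that $0\preceq A\preceq\kappa I$. Put $s=16r+256$ and $q=\lceil\log_4n\rceil+1$, and let $\Omega\in R^{n\times s}$ have independent standard normal entries. Compute an $s\times s$ matrix $C$ with $CC^T=(\Omega^TA^{2q+1}\Omega)^\dagger$, and define

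$$U=A^{q+1}\Omega C,\qquad h(x)=f(x)-\tfrac12\|x\|^2-\tfrac12\|U^Tx\|^2. \tag{2.1}$$

Only $C$ is stored. Forming $\Omega^TA^{2q+1}\Omega$ one column at a time costs $s(2q+1)$ products with $Q$. Afterwards, a product with $U$ or $U^T$, or an evaluation of $\nabla h$, costs $O(q)$ products.

Let $E_r$ be the span of the first $\min\{r,n\}$ eigenvectors of $Q$. The only property of the nonzero matrix $\Omega$ that we use is

$$7n\|\Omega^Tv\|^2\ge\|\Omega\|^2\|v\|^2\quad\text{for all }v\in E_r. \tag{2.2}$$

The next lemma is a version of the standard power iteration estimate [15].

**Lemma 2.1.** *The function $h$ is convex and $\|U\|^2\le\kappa$. If (2.2) holds, then $\nabla h$ is $3\beta$-Lipschitz.*

**Proof.** Let $P$ be the orthogonal projector onto the range of $A^{q+1/2}\Omega$. Then $UU^T=A^{1/2}PA^{1/2}\preceq A$, and

$$h(x)=\tfrac12x^TBx+g(x),\qquad B=A^{1/2}(I-P)A^{1/2}\succeq0 .$$

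It remains to show that $\|B\|\le2\beta$. Equivalently, $v^TAv\le2\beta$ for every unit vector $v$ with $Pv=0$.

Write $A^{q+1/2}v=v_1+v_2$ with $v_1\in E_r$ and $v_2\perp E_r$. Then $\|v_2\|^2\le\beta^{2q+1}$ and $\Omega^Tv_1=-\Omega^Tv_2$. Hence (2.2) gives $\|v_1\|^2\le7n\|v_2\|^2$. By Jensen's inequality,

$$(v^TAv)^{2q+1}\le v^TA^{2q+1}v\le8n\beta^{2q+1}\le(2\beta)^{2q+1}.\qquad\square$$

We have $\nabla f(x)=\nabla h(x)+x+UU^Tx$. In the search direction, $U^Tx$ is replaced by a separate estimate $y^k\in R^s$ of

$$y^*=U^Tx^* .$$

Let $a=1/(2\sqrt{3\beta})$. Given $x^k,z^k\in K$, the estimate $y^k$ and a steplength $\theta_k\in[0,1]$, set

$$w^k=(1-a)x^k+az^k,\qquad d^k=\big[z^k-a(\nabla h(w^k)+z^k+Uy^k)\big]^+-z^k, \tag{2.3}$$

$$z^{k+1}=z^k+\theta_kd^k,\qquad x^{k+1}=x^k+a\theta_k(z^k+d^k-x^k). \tag{2.4}$$

Both new points are feasible. We also use the $s$-vectors

$$\rho^k=U^Tz^k-y^k,\qquad \delta^k=U^Td^k .$$

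To measure progress, define

$$\phi(x)=h(x)-h(x^*)-\nabla h(x^*)^T(x-x^*),\qquad \psi(z)=\nabla f(x^*)^T(z-x^*),$$

$$V(x,z)=\phi(x)+\tfrac12\|z-x^*\|^2+\tfrac a2\psi(z).$$

The function $V$ is convex, and its three terms are nonnegative on $K\times K$. Write $V_k=V(x^k,z^k)$. The following inequality holds whichever bounds are added or dropped.

**Lemma 2.2.** *If (2.2) holds, then for every $y^k\in R^s$ and $\theta_k\in[0,1]$,*

$$V_{k+1}\le V_k+\theta_k\Big(-aV_k-\tfrac18\|d^k\|^2+a(\rho^k+\delta^k)^T(y^*-y^k)-\tfrac a4\big|\nabla f(x^*)^Td^k\big|\Big). \tag{2.5}$$

**Proof.** Since $V$ is convex, it suffices to take $\theta_k=1$. Omit the index $k$ and put

$$z'=z+d,\quad x'=w+ad,\quad v=z-x^*,\quad v'=z'-x^*,\quad p=\nabla\phi(w).$$

Convexity gives $\phi(w)\le\phi(x)+p^T(w-x)$ and $\phi(w)\le p^T(w-x^*)$. Combining these with weights $1-a$ and $a$ gives $\phi(w)\le(1-a)\phi(x)+ap^Tv$. By Lemma 2.1 and $3\beta a^2=1/4$,

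$$\phi(x')\le(1-a)\phi(x)+ap^Tv'+\tfrac18\|d\|^2. \tag{2.6}$$

Next,

$$\nabla h(w)+z+Uy=\nabla f(x^*)+p+v-U(y^*-y).$$

The projection in (2.3) satisfies $\big(d+a(\nabla h(w)+z+Uy)\big)^Tv'\le0$. Since $2d^Tv'=\|v'\|^2-\|v\|^2+\|d\|^2$ and $2v^Tv'\ge\|v\|^2-\|d\|^2$, we obtain

$$\tfrac12\|v'\|^2\le\tfrac{1-a}2\|v\|^2-\tfrac{1-a}2\|d\|^2-a\psi(z')-ap^Tv'+a(y^*-y)^TU^Tv'. \tag{2.7}$$

Here $U^Tv'=\rho+\delta-(y^*-y)$, so the last term is at most $a(\rho+\delta)^T(y^*-y)$. Add (2.6) and (2.7), add $\frac a2\psi(z')$ to both sides, and use $a\le1/2$. This gives

$$V(x',z')\le(1-a)V(x,z)-\tfrac18\|d\|^2+a(\rho+\delta)^T(y^*-y)-\tfrac a4\big(\psi(z)+\psi(z')\big).$$

Finally, $|\nabla f(x^*)^Td|=|\psi(z')-\psi(z)|\le\psi(z)+\psi(z')$. $\square$

The iterations are grouped into cycles. A cycle starts from $(x^0,z^0)$ and a number $\Delta\ge V_0$, and its purpose is to halve this bound. Put $b=\nabla h(x^0)+z^0$. Then

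$$\nabla f(x^*)=b+Uy^*-e^0,\qquad e^0=\nabla h(x^0)-\nabla h(x^*)+z^0-x^* . \tag{2.8}$$

The last two terms of (2.5) therefore depend on two unknown vectors, $y^*$ and $e^0$. We cannot store the directions $d^k$, so we keep the sketches $\tilde d^k=Sd^k$, where $S\in R^{M\times n}$ has independent $\mathcal N(0,1/M)$ entries. The only property of the sketches that we use is that, within a cycle,

$$\|\tilde d^k\|\le2\|d^k\|\ \text{ for all }k,\qquad \Big\|\sum_k\alpha_kd^k\Big\|\le2\Big\|\sum_k\alpha_k\tilde d^k\Big\|\ \text{ for all real }\alpha_k . \tag{2.9}$$

For $(y,e)\in R^s\times R^M$ define the concave function

$$G_k(y,e)=a(\rho^k+\delta^k)^T(y-y^k)-\tfrac a4\big|b^Td^k+(\delta^k)^Ty-(\tilde d^k)^Te\big|. \tag{2.10}$$

It is described by $O(s+M)$ numbers, which take the place of a quasi-Newton correction pair. The stored functions determine probability densities on $R^s\times R^M$:

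$$\pi_0=\mathcal N(U^Tz^0,\kappa\sigma^2I)\times\mathcal N(0,\sigma^2I),\qquad \pi_{k+1}=\frac{\pi_k\exp(\eta\theta_kG_k)}{Z_k}. \tag{2.11}$$

The normalizing constants $Z_k$ need not be computed.

For an accuracy $\varepsilon\in(0,1)$, the parameters are

$$T=8/a,\qquad \Lambda=s\ln\kappa+2T,\qquad \sigma^2=\frac{\Delta}{8a},\qquad \eta=\frac\Lambda\Delta,\qquad c=\frac1{40000},$$

$$J=\lceil\log_2(8\kappa^3/\varepsilon^2)\rceil,\qquad N=\lceil4\cdot10^7(\Lambda+\ln J)\rceil,\qquad M=16N .$$

**Algorithm 2.1.** `CYCLE` $(x^0,z^0,\Delta)$

*Step 0.* Compute $b$, $\sigma$, $\eta$ and $\pi_0$. Draw a new matrix $S$ and set $k=0$.

*Step 1.* Compute estimates $\hat y^k$ and $H^k$ of the mean and covariance of $y$ under $\pi_k$.

*Step 2.* Let $y^k$ be the Euclidean projection of $U^Tz^k$ onto the ellipsoid $\{y:\|y-\hat y^k\|_{(H^k)^{-1}}\le1/48\}$.

*Step 3.* Compute $d^k$ from (2.3), and store the coefficients of $G_k$.

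*Step 4.* With the convention $c/0=\infty$, set

$$\nu_k=a\big(\|\rho^k\|_{H^k}+\|\delta^k\|_{H^k}+\sigma\|\tilde d^k\|\big),\qquad \theta_k=\min\Big\{1,\ \frac c{\eta\nu_k},\ T-\sum_{j<k}\theta_j\Big\}.$$

*Step 5.* Update the points by (2.4) and the density by (2.11).

*Step 6.* If $\sum_{j\le k}\theta_j=T$ or $k+1=N$, return the average of the pairs $(x^j,z^j)$, $j\le k$, with weights proportional to $\theta_j$. Otherwise increase $k$ by one and go to Step 1.

To state the overall method, define the projected gradient residual

$$R(x)=\big\|[x-\nabla f(x)/\kappa]^+-x\big\| .$$

**Algorithm 2.2.**

*Step 0.* Let $x^{\rm in}\in K$ be given. If $R(x^{\rm in})=0$, return $x^{\rm in}$.

*Step 1.* Draw $\Omega$ and compute $C$.

*Step 2.* Set $x=z=[x^{\rm in}-\nabla f(x^{\rm in})/\kappa]^+$ and $\Delta=\kappa^3R(x^{\rm in})^2$.

*Step 3.* Repeat $J$ times: replace $(x,z)$ by `CYCLE` $(x,z,\Delta)$, and then halve $\Delta$.

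*Step 4.* Return $z$.

**Remark**

(1) The averages in Algorithm 2.1 are accumulated as the cycle proceeds, so no past $n$-vector is retained.

(2) A short step is not wasted. It occurs when $\pi_k$ is still wide in a relevant direction, and the update (2.11) then acts as a cutting plane. Full steps and short steps are charged to one potential. This is why their numbers add instead of multiplying.

## 3. Convergence analysis

We require the following accuracy in Step 1 of Algorithm 2.1. It places no restriction on problem (1.1), because $\pi_k$ is given explicitly by the stored arrays. Section 4 explains how to meet it without evaluating $Q$ or $g$.

**Assumption 3.1.** If $\bar y^k$ and $\Sigma^k$ are the mean and covariance of $y$ under $\pi_k$, then

$$\Sigma^k\preceq H^k\preceq2\Sigma^k,\qquad \|\hat y^k-\bar y^k\|_{(H^k)^{-1}}\le1/96 .$$

We use three known facts.

(F1) An $i\times j$ standard Gaussian matrix has norm at most $\sqrt i+\sqrt j+t$. If $i\ge j$, its smallest singular value is at least $\sqrt i-\sqrt j-t$. Each statement fails with probability at most $\exp(-t^2/2)$ [10].

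(F2) Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr(|X|>t)\le\exp(1-t)$ [19, Section 5]. In particular, for every real $\alpha$,

$$\mathbb E|X+\alpha|\ge\int_0^{1/2}(1-2t)\,dt=\tfrac14 .$$

(F3) If a Gaussian density is multiplied by a log-concave function and normalized, the variance of a linear functional does not increase [7].

**Lemma 3.1.** *With probability at least $0.998$, condition (2.2) holds and condition (2.9) holds in all $J$ cycles.*

**Proof.** Apply (F1) with $t=\sqrt s/4$. Except with probability $2\exp(-s/32)<0.001$, we have $\|\Omega^Tv\|\ge\frac12\sqrt s\|v\|$ on $E_r$ and $\|\Omega\|\le\sqrt n+\frac54\sqrt s$. Since $s\ge256$, these inequalities imply (2.2).

The directions depend on $S$, so (2.9) needs an argument. Fix a cycle and condition on all randomness other than its matrix $S$. Then $d^k$ is a function of $Sd^0,\dots,Sd^{k-1}$. Apply the Gram–Schmidt process to the directions, omitting zero vectors. This gives at most $N$ orthonormal vectors $v_1,v_2,\dots$. The existence and the value of $v_{i+1}$ are determined by $Sv_1,\dots,Sv_i$.

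Given these images, the restriction of $S$ to the orthogonal complement of $v_1,\dots,v_i$ retains its Gaussian distribution. Thus $Sv_{i+1}$ has conditional distribution $\mathcal N(0,I/M)$. After adding independent columns if necessary, the vectors $Sv_i$ form an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries.

By (F1), its singular values lie in $[1/2,3/2]$ except with probability $2\exp(-N/2)\le0.001/J$. This implies (2.9), and a union bound completes the proof. $\square$

The next lemma shows that the choice of $y^k$ makes the normalizing constant small.

**Lemma 3.2.** *Under Assumption 3.1,*

$$\ln Z_k\le\eta\theta_k\Big(-\frac{\nu_k}{192}+\frac{a\sigma}{12}\|\tilde d^k\|\Big). \tag{3.1}$$

**Proof.** We omit the index $k$ except in $y^k$, and take expectations under $\pi_k$. If $\nu=0$, then $G$ is a nonpositive constant and the claim is clear. So let $\nu>0$.

Since every $G_j$ is concave, $\pi_k$ is log-concave. By (F3), the standard deviation of $\tilde d^Te$ is at most $\sigma\|\tilde d\|$.

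By Step 2, $\rho^T(y-y^k)\le0$ throughout the ellipsoid. Hence $\rho^T(\hat y-y^k)\le-\|\rho\|_H/48$. Assumption 3.1 now gives

$$\rho^T(\bar y-y^k)\le-\tfrac1{96}\|\rho\|_H,\qquad \delta^T(\bar y-y^k)\le\tfrac1{32}\|\delta\|_H .$$

The standard deviation of $\delta^Ty-\tilde d^Te$ is at least $\|\delta\|_H/\sqrt2-\sigma\|\tilde d\|$. By (F2),

$$\mathbb E\big|b^Td+\delta^Ty-\tilde d^Te\big|\ge\tfrac16\|\delta\|_H-\tfrac14\sigma\|\tilde d\| .$$

Consequently

$$\mathbb EG\le a\Big(-\tfrac1{96}\|\rho\|_H-\tfrac1{96}\|\delta\|_H+\tfrac1{16}\sigma\|\tilde d\|\Big)\le-\frac\nu{96}+\frac{a\sigma}{12}\|\tilde d\|. \tag{3.2}$$

It remains to bound the fluctuation of $G$. Let $t=\eta\theta\nu\le c$, let $\bar G$ be the value of $G$ at the mean of $\pi_k$, and put $Y=\eta\theta(G-\bar G)$. The linear functionals $a(\rho+\delta)^Ty$ and $\frac a4(\delta^Ty-\tilde d^Te)$ both have standard deviation at most $\nu$. By (F2), $|Y|\le2tX$ for a nonnegative variable $X$ with $\Pr(X>\tau)\le2\exp(1-\tau)$.

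Since $2t\le1/2$,

$$\mathbb E\big[\tfrac12Y^2\exp|Y|\big]\le2t^2\int_0^\infty\Big(2\tau+\frac{\tau^2}2\Big)\exp(\tau/2)\cdot2\exp(1-\tau)\,d\tau\le174\,t^2 .$$

The inequality $\exp Y\le1+Y+\frac12Y^2\exp|Y|$ therefore yields

$$\ln Z\le\eta\theta\,\mathbb EG+174\,t^2 .$$

Now use (3.2) and $174c\le1/192$. $\square$

**Lemma 3.3.** *Suppose that (2.2), (2.9) and Assumption 3.1 hold, and that $V_0\le\Delta$. Then Algorithm 2.1 ends with $\sum_k\theta_k=T$, and its output satisfies $V(x,z)\le\Delta/2$.*

**Proof.** Since $h$ is convex with a $3\beta$-Lipschitz gradient, $\|\nabla\phi(x^0)\|^2\le6\beta\phi(x^0)$. By (2.8) and the Cauchy–Schwarz inequality,

$$\|e^0\|^2\le(6\beta+2)V_0\le8\beta\Delta .$$

By (2.9), the linear functional $\sum\alpha_k\tilde d^k\mapsto\sum\alpha_k(d^k)^Te^0$ is well defined and has norm at most $2\|e^0\|$. Hence there is $e^*\in R^M$ with

$$(\tilde d^k)^Te^*=(d^k)^Te^0\ \text{ for all }k,\qquad \|e^*\|^2\le32\beta\Delta .$$

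By (2.8) and (2.10), the last two terms in the bracket of (2.5) are exactly $G_k(y^*,e^*)$. The vector $e^*$ depends on the whole cycle. This causes no difficulty, since the rest of the argument is deterministic.

Define the comparison distribution and the potential

$$\pi^*=\mathcal N(y^*,\kappa^{-1}\sigma^2I)\times\mathcal N(e^*,\sigma^2I),\qquad \Phi_k=V_k+\eta^{-1}\mathrm{KL}(\pi^*\,\|\,\pi_k)\ge0 .$$

The $e$-components of $\pi^*$ and $\pi_0$ have the same covariance, so their dimension $M$ does not enter the relative entropy. Indeed,

$$\mathrm{KL}(\pi^*\,\|\,\pi_0)\le s\ln\kappa+\frac{\|U^T(z^0-x^*)\|^2}{2\kappa\sigma^2}+\frac{\|e^*\|^2}{2\sigma^2}\le s\ln\kappa+\frac{17\beta\Delta}{\sigma^2}=s\ln\kappa+\frac{17}{12}T\le\Lambda .$$

Thus $\Phi_0\le2\Delta$.

By (2.11),

$$\mathrm{KL}(\pi^*\,\|\,\pi_{k+1})-\mathrm{KL}(\pi^*\,\|\,\pi_k)=\ln Z_k-\eta\theta_k\,\mathbb E_{\pi^*}G_k . \tag{3.3}$$

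Under $\pi^*$, the expression inside the absolute value in (2.10) has variance

$$\kappa^{-1}\sigma^2\|\delta^k\|^2+\sigma^2\|\tilde d^k\|^2\le5\sigma^2\|d^k\|^2 .$$

It follows that

$$G_k(y^*,e^*)-\mathbb E_{\pi^*}G_k\le\tfrac{\sqrt5}4a\sigma\|d^k\| . \tag{3.4}$$

Combine (2.5), (3.1), (3.3) and (3.4). Since $\|\tilde d^k\|\le2\|d^k\|$ and $\sqrt5/4+1/6<1$,

$$\Phi_{k+1}-\Phi_k\le\theta_k\Big(-aV_k-\frac{\nu_k}{192}+a\sigma\|d^k\|-\tfrac18\|d^k\|^2\Big)\le\theta_k\Big(-aV_k-\frac{\nu_k}{192}+2a^2\sigma^2\Big).$$

We have $2a^2\sigma^2=2\Delta/T$ and $\sum\theta_k\le T$. Summing shows that $\Phi_k\le4\Delta$ for all $k$, and that

$$a\sum_k\theta_kV_k+\frac1{192}\sum_k\theta_k\nu_k\le4\Delta . \tag{3.5}$$

By (3.5), at most $768\Lambda/c<3.1\cdot10^7\Lambda$ steps have $\theta_k=c/(\eta\nu_k)$. At most $T\le\Lambda$ steps have $\theta_k=1$. These two numbers add up to less than $N$, and any other step brings $\sum\theta_k$ to $T$. So the cycle ends with $\sum\theta_k=T$.

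By convexity and (3.5), its output satisfies $V(x,z)\le4\Delta/(aT)=\Delta/2$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Suppose that (1.2) and Assumption 3.1 hold and that arithmetic is exact. Let $\varepsilon\in(0,1)$, $J=\lceil\log_2(8\kappa^3/\varepsilon^2)\rceil$ and*

$$m=r\ln\kappa+\sqrt\beta+\ln J .$$

*With probability at least $0.998$, Algorithm 2.2 returns $z\in K$ with*

$$\|z-x^*\|\le\tfrac\varepsilon2R(x^{\rm in})\le\varepsilon\|x^{\rm in}-x^*\| .$$

*It uses $O(mJ\log(2n))$ products with $Q$, and $O(mJ)$ projections and evaluations of $\nabla g$. If $\Omega$ and $S$ are regenerated when needed, it stores a fixed number of $n$-vectors and $O(m^2)$ further numbers, apart from the workspace for the moment estimates.*

**Proof.** The map $x\mapsto[x-\nabla f(x)/\kappa]^+$ is a contraction with factor $1-1/\kappa$ and fixed point $x^*$. Hence

$$\tfrac12R(x)\le\|x-x^*\|\le\kappa R(x). \tag{3.6}$$

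For every $x\in K$,

$$f(x)-f(x^*)=\phi(x)+\tfrac12\|x-x^*\|^2+\tfrac12\|U^T(x-x^*)\|^2+\psi(x)\ge V(x,x).$$

The gradient projection step in Step 2 of Algorithm 2.2 produces a point with $f(x)-f(x^*)\le\frac\kappa2\|x^{\rm in}-x^*\|^2$. By (3.6), the first cycle therefore starts with $V_0\le\Delta$.

On the event of Lemma 3.1, Lemma 3.3 applies to each cycle in turn. After $J$ cycles,

$$\tfrac12\|z-x^*\|^2\le2^{-J}\kappa^3R(x^{\rm in})^2\le\tfrac18\varepsilon^2R(x^{\rm in})^2 .$$

Together with (3.6), this proves the error bound.

There are at most $NJ=O(mJ)$ iterations. Each uses $O(q)$ products, one projection and one evaluation of $\nabla g$. Computing $C$ takes $O(rq)$ products. The small arrays are $C$, $H^k$ and the coefficients of at most $N$ functions $G_k$. They contain $O(s^2+N(s+M))=O(m^2)$ numbers. $\square$

## 4. Implementation and consequences

We first discuss the moment estimates. In variables $\xi$ for which $\pi_0$ is standard normal,

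$$\pi_k(\xi)\propto\exp\big(-\tfrac12\|\xi\|^2-F_k(\xi)\big),$$

where $F_k$ is an explicit convex piecewise linear function of $O(m)$ variables. Quadrature meets Assumption 3.1 with $O(m^2)$ workspace, but it is slow.

For a polynomial-time implementation, let $L_k$ be the Lipschitz constant of $F_k$. Under the hypotheses of Lemma 3.3 we have $V_k\le4\Delta$, so $\|z^k-z^0\|$ and $\theta_k\|d^k\|$ are $O(\sqrt\Delta)$. The identity $\mathbb E\xi=-\mathbb E\nabla F_k$, together with (F3), gives $\|y^k-U^Tz^0\|\le\sqrt\kappa\,\sigma(L_k+1)$. Substitution in (2.10) shows that

$$L_{k+1}+1\le O(\kappa\Lambda)(L_k+1),\qquad\text{and hence}\qquad \ln(L_k+1)=O(m^2).$$

The rounding and sampling algorithms of [18] estimate the moments of such a density to any fixed relative accuracy, with failure probability $p$, in time polynomial in the dimension, $\ln(L_k+1)$ and $\ln(1/p)$. They keep a rounding matrix and $\tilde O(m)$ sample points. With $p=0.001/(NJ)$, the overall success probability exceeds $0.99$ and the storage is $O(n)+\tilde O(m^2)$. Besides evaluations and projections, an iteration then takes $O(nm\log(2n))$ operations on long vectors, plus work on small arrays that is polynomial in $m$.

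Next we remove the convention that Gaussian matrices can be regenerated. We use sign vectors in $R^n$ with four-wise independent entries. Each is determined by $O(\log n)$ random bits [1], which we count as $O(1)$ stored numbers.

**Proposition 4.1.** *There is a variant of Algorithm 2.2 that stores all the random data needed for $\Omega$ and the sketches, and that satisfies Theorem 3.1 with $O(Jm^4)$ further numbers in place of $O(m^2)$.*

**Proof.** It suffices to secure (2.2) and (2.9).

Let the columns of $\Omega$ be independent sign vectors of the above kind. Their projections $\zeta$ onto $E_r$ are isotropic and satisfy $\mathbb E(v^T\zeta)^4\le3\|v\|^4$. By [26], there is an absolute constant $C_0$ such that, for $s\ge C_0r$ independent vectors with these properties, $\sum\zeta\zeta^T\succeq\frac s2I$ with probability at least $0.999$. Take $s=\lceil C_0r\rceil$. Since $\|\Omega\|^2\le ns$, condition (2.2) follows.

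For each cycle, take independent matrices $\Pi_0,\dots,\Pi_{N-1}$. Each has $M'=2000JN^2$ independent sign vectors as rows, scaled by $1/\sqrt{M'}$. For unit vectors $v,v'$, the number $(\Pi_kv)^T\Pi_kv'$ has mean $v^Tv'$ and variance at most $2/M'$.

A zero direction receives the zero sketch and is otherwise ignored. For the other directions let $v^j=d^j/\|d^j\|$, and at step $j$ store $\Pi_kv^j$ for all $k\ge j$. At step $k$, extend a symmetric matrix $\tilde\Gamma$ by

$$\tilde\Gamma_{kk}=2,\qquad \tilde\Gamma_{jk}=(\Pi_kv^j)^T\Pi_kv^k\quad(j<k).$$

Let $\tilde d^k\in R^M$ be the new row of its Cholesky factor, padded with zeros and multiplied by $\|d^k\|$. If the factorization fails, abandon the cycle.

The matrix $\Pi_k$ is independent of $d^0,\dots,d^k$. Thus, if $\Gamma$ is the Gram matrix of the $v^j$,

$$\mathbb E\|\tilde\Gamma-I-\Gamma\|_F^2\le2N^2/M'=0.001/J .$$

Except with probability $0.001/J$, we therefore have $\tilde\Gamma\succ\Gamma$. Then the factorization never fails, $\|\tilde d^k\|=\sqrt2\|d^k\|$, and (2.9) holds. The storage is $O(N^2M')=O(Jm^4)$. $\square$

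The numbers $r$ and $\beta$ need not be known in advance.

**Corollary 4.1.** *Suppose that only $\mu$ and $\kappa$ are given. Let $k_*$ be the least positive integer for which (1.2) holds with $r=k_*$ and $\beta=k_*^2$. In the model of Theorem 3.1, with probability at least $0.99$, a point $z\in K$ satisfying*

$$R(z)\le\varepsilon R(x^{\rm in}) \tag{4.1}$$

*is found with $\tilde O(k_*)$ products and $O(n)+\tilde O(k_*^2)$ storage.*

**Proof.** Run Algorithm 2.2 from $x^{\rm in}$ with $(r,\beta)=(2^i,4^i)$, $i=0,1,\dots$, until (4.1) holds. The cost bounds of Theorem 3.1 hold even for incorrect parameters. By (3.6), the first run with $2^i\ge k_*$ passes the test with the stated probability. $\square$

The method can also supply the metric steps for a general convex objective.

**Corollary 4.2.** *Let $Q$ satisfy (1.2) with $g=0$. Let $F$ be twice continuously differentiable with $\chi^{-1}Q\preceq\nabla^2F(x)\preceq\chi Q$ on $K$. Then the distance to the minimizer of $F$ on $K$ can be reduced by a factor $\varepsilon$ with $O(\chi^2\log(\kappa/\varepsilon))$ evaluations of $\nabla F$ and an expected number $\tilde O(\chi^2(r+\sqrt\beta))$ of products. In the model of Theorem 3.1 the storage is $O(n)+\tilde O((r+\sqrt\beta)^2)$. Here $\tilde O$ also hides powers of $\log(2\chi)$.*

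**Proof.** Let $P(x)$ minimize $\nabla F(x)^T(z-x)+\frac\chi2\|z-x\|_Q^2$ over $z\in K$. The map $P$ is a contraction in the $Q$-norm with factor $1-\chi^{-2}$, and its fixed point is the minimizer $x^*$ of $F$.

Apply Algorithm 2.2 to this quadratic program, starting from $x$, with accuracy $\varepsilon'=1/(8\kappa^{3/2}\chi^2)$. Repeat until (4.1) holds with $\varepsilon'$, which takes $O(1)$ attempts on average. By (3.6), the result satisfies

$$\|z-P(x)\|_Q\le2\kappa^{3/2}\varepsilon'\|x-P(x)\|_Q\le\tfrac12\chi^{-2}\|x-x^*\|_Q .$$

Replacing $x$ by $z$ thus reduces the error in the $Q$-norm by the factor $1-\frac12\chi^{-2}$. $\square$

Table 1 compares the bounds available with a fixed number of $n$-vectors, for $\mu=1$ and linear $g$. The column "Nested" refers to the schemes of [14,29] applied to the splitting (2.1).

**Table 1.** Bounds on the number of products, with logarithmic factors omitted

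| Spectrum | Accelerated gradient projection | Nested | This paper |
|---|---|---|---|
| $\lambda_{r+1}\le\beta$ | $\kappa^{1/2}$ | $r\sqrt\beta$ | $r+\sqrt\beta$ |
| $\lambda_j\le1+\kappa j^{-\alpha}$ | $\kappa^{1/2}$ | $\kappa^{\min\{1/2,\,1/\alpha\}}$ | $\kappa^{1/(\alpha+2)}$ |
| $\operatorname{tr}(Q-I)\le\kappa$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |

Neither term of $r+\sqrt\beta$ can be removed. Braverman et al. [8] show that randomized algorithms need $d/\operatorname{polylog}d$ products to solve positive definite systems of order $d$ and condition number $O(d^2)$ to inverse polynomial accuracy. Take $d$ of order $r$ or $\sqrt\beta$, and pad the matrix with an identity block. This gives the optimality stated in Section 1.

Theorem 3.1 is a complexity result, and we report no numerical experiments. The constants are large, the moment estimates are expensive, and rounding errors have not been analyzed. The result gives no rate for the BFGS update itself. Finally, the storage bound is linear in $n$ only when $r+\sqrt\beta$ is at most about $\sqrt n$. We do not know whether the quadratic term can be reduced.
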